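\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[comma,authoryear]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\begin{center}
{\large\bf Simultaneous Inference for Infinite Dimensional Mean Vectors:\\ A Dichotomy}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider i.i.d.\ observations in a separable Banach space with the bounded approximation property. Assume only that their law is pregaussian, so that the would-be Gaussian limit of the sample mean exists. We prove a dichotomy. Either one estimator of the mean satisfies the central limit theorem under every such law, or no estimator is even $\sqrt n$-consistent under all of them. An inequality for posterior means on finite subsets of the space decides between the two cases. In the first case, half sampling gives asymptotically exact simultaneous confidence intervals under each nondegenerate pregaussian law. The second case occurs in uniformly convex spaces whose $m$-dimensional subspaces depart from Euclidean space arbitrarily slowly. In $\ell_r$, $1\le r<\infty$, truncating the $k$ largest and $k$ smallest values of each coordinate gives the central limit theorem for all pregaussian laws if and only if $r\le 2k+2$.
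\end{abstract}

\section{Introduction}
Suppose that $X_1,\ldots,X_n$ are independent copies of a random vector $X\in\R^p$ with mean $\mu$. Under polynomial moments, the Gaussian approximation for the largest coordinate of the sample mean can fail once $p$ exceeds a power of $n$. \cite{LW} showed that truncation repairs it. With bounded $(2+\theta)$-th moments, $0<\theta\le1$, and variances bounded below, their condition is $(\log p)^{4+3\theta}=o(n^\theta)$. They also proposed half sampling as a way to avoid estimating the covariance. \cite{Res} and \cite{KP} developed the theory for trimmed and winsorized means, and \cite{Su} found how fast $p$ may grow if simultaneous intervals are to keep their Gaussian width.

We ask when truncation, or any other estimator, can remove the restriction on the dimension altogether. The answer depends on the family of linear functionals of $\mu$ to be covered, that is, on the norm. We therefore let $X$ take values in a real separable Banach space $B$. Call $X$ \emph{pregaussian} if there are $\mu\in B$ and a centered Gaussian vector $Y$ in $B$ with $\E f(X)=f(\mu)$ and $\Var f(X)=\E f(Y)^2$ for all $f\in B^*$. No moment of $\|X\|$ is assumed. The question is whether there are estimators $\hat\mu_n$, that is, Borel maps from $B^n$ to $B$, such that
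\begin{equation}\label{clt}
\sqrt n\,(\hat\mu_n-\mu)\Rightarrow Y\ \text{ in } B\quad\text{under every pregaussian law.}
\end{equation}

For the sample mean the answer is classical: (\ref{clt}) holds if and only if $B$ has cotype 2 \citep[Chapter 10]{LT}. This excludes $\ell_r$ for every $r>2$. \cite{MZ} proved a central limit theorem for a modified empirical process under pregaussian conditions, but their modification uses the $L^2$ metric of the unknown law. \cite{GN} treated kernel estimators on particular classes under smoothness assumptions. Other work concerns the order of the error. The bound of \cite{LM} for general norms contains a Rademacher average, which can be much larger than $\E\|Y\|$. \cite{BM} obtain a Gaussian bound when the $L^2$ metric is known up to a constant and the $L^4$ and $L^2$ norms are equivalent. \cite{AA} find optimal rates in the $\ell_r$ norms, with an obstruction besides the Gaussian one when $\log p$ is at least of order $n$.

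In Section \ref{secGA} we characterize (\ref{clt}) among all $B$ with the bounded approximation property, which include all spaces with a Schauder basis. Theorem \ref{main} shows that (\ref{clt}) follows from much weaker statements. It is enough that some estimator be $\sqrt n$-consistent at each pregaussian law. It is also enough that some estimator be uniformly consistent, at any rate, when $\|\mu\|+\E\|Y\|$ is bounded. The estimator that achieves (\ref{clt}) is a truncated mean with a learned truncation map and a bias correction. Its construction uses the minimax theorem and is not explicit in general. In $\ell_r$, $r<\infty$, plain coordinatewise truncation suffices, and Proposition \ref{lr} gives the exact amount needed.

Property (\ref{clt}) fails for the maximum norm. One might thus expect the maximum norm to be the only obstruction, so that finite cotype would take the place of cotype 2. Theorem \ref{counter} disproves this. The property can fail in a uniformly convex space whose $m$-dimensional subspaces are within distance $a_m$ of Euclidean space, however slowly $a_m\to\infty$.

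Section \ref{secSCI} turns the dichotomy into one for simultaneous confidence intervals. All limit laws and coverage statements below are for a fixed law as $n\to\infty$.

\section{Truncated means and a Gaussian approximation theory in infinite dimensions}\label{secGA}
The space $B$ has the \emph{bounded approximation property} if there are finite rank operators $\Pi_p$ with $\Pi_px\to x$ for all $x\in B$. Then $\Lambda=\sup_p\|\Pi_p\|<\infty$. For pregaussian $X$ and a standard normal $z$ independent of $Y$, put
\[
W(X)=(\E\|Y+z\mu\|^2)^{1/2},\qquad
R_n=\inf_{\phi}\ \sup_{W(X)\le1}\E\|\phi(X_1,\ldots,X_n)-\mu\|,
\]
where the infimum is over all estimators. The functional $W$ is a norm, equivalent to $\|\mu\|+\E\|Y\|$. We use its standard properties, listed in Lemma \ref{gamma}, throughout.

A \emph{finite mixture} consists of a finite family $(P_\theta)$ of finitely supported laws on $B$, a random index $\theta$, and observations that are i.i.d.\ from $P_\theta$ given $\theta$. Write $\mu_\theta$ and $W_\theta$ for the mean and the value of $W$ under $P_\theta$, and let
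\[
D_n=\E\big\|\mu_\theta-\E(\mu_\theta\mid X_1,\ldots,X_n)\big\|.
\]

\begin{thm}\label{main}
Let $B$ be a separable Banach space with the bounded approximation property. The following are equivalent.
\begin{enumerate}
\item[(i)] There are estimators $\hat\mu_n$ such that, for every pregaussian law with $\E\|X\|<\infty$, some constant $K$ depending on the law satisfies
\[
\liminf_{n\to\infty}\Prob(\sqrt n\|\hat\mu_n-\mu\|\le K)>1/2.
\]
\item[(ii)] $R_n\to0$.
\item[(iii)] There is a constant $C$ such that $D_n\le Cn^{-1/2}\,\E W_\theta$ for all $n$ and all finite mixtures.
\item[(iv)] There are a constant $C$ and estimators $\Psi_n$ such that, for all $n$ and all pregaussian laws,
\[
\E\|\Psi_n(X_1,\ldots,X_n)-\mu\|\le C\{n^{-1/2}W(X)+n^{-1}\}.
\]
\item[(v)] There are estimators satisfying (\ref{clt}).
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (v) implies (i). We shall twice use the majority rule of \cite{NY}. Given a list of points and a radius $s$, it returns the first point that is within $2s$ of more than half of the list, or $0$ if there is none. If more than half of the list is within $s$ of $\mu$, the output is within $3s$ of $\mu$.

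\medskip\noindent\emph{(i) implies (ii).}
Let $\Omega$ be a product of uncountably many copies of $[0,1]$, with the product of Lebesgue measures. Let $\mathcal X$ be the set of pregaussian vectors on $\Omega$ with $\E\|X\|<\infty$, with the metric
\[
d(X,X')=\Prob(X\ne X')+\E\|X-X'\|+W(X-X').
\]
This space is complete. Indeed, a Cauchy sequence has a limit $X$ in $L^1(\Omega;B)$. The associated operators of Lemma \ref{gamma} converge to a $\gamma$-radonifying operator $u$, and $uh=\E(hX)$ for bounded $h$. Hence $X$ is pregaussian and the convergence holds in $W$. The first term of $d$ tends to zero by Fatou's lemma along an almost surely convergent subsequence.

For an integer $K\ge3$, let $F_K$ consist of those $X\in\mathcal X$ under whose law
\[
\Prob(\sqrt n\|\hat\mu_n-\E X\|>K)\le 1/2-1/K\quad\text{for all } n\ge K.
\]
Convergence in $d$ implies convergence of the means and, for fixed $n$, convergence of the law of the sample in total variation. So $F_K$ is closed. By (i), these sets cover $\mathcal X$. By Baire's theorem, some $F_K$ contains an open ball, with center $X^0$ and radius $3r$, say.

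Fix integers $k\ge2K$ and $L\ge1$. Choose $n>k$ so large that $\lambda=k/n$ satisfies $\lambda<r$ and $L\sqrt\lambda<1$. Consider any pregaussian law with $W(X)\le1$ and $\|X\|\le L$. As $X^0$ depends on only countably many coordinates, we can realize $X$ and a Bernoulli$(\lambda)$ variable $\xi$ on $\Omega$ so that $X^0,X,\xi$ are independent. Then
\[
X^1=X^0+r\lambda^{-1/2}\xi X
\]
satisfies $d(X^1,X^0)\le\lambda+rL\sqrt\lambda+r<3r$. Hence $X^1\in F_K$.

Given $2k$ copies of $X$, we can simulate $n$ copies of $X^1$, using a new copy of $X$ only when $\xi_i=1$. By Chebyshev's inequality the supply runs out with probability at most $1/k$. Since $\E X^1=\E X^0+r\sqrt\lambda\,\mu$, the randomized estimator $(\hat\mu_n-\E X^0)/(r\sqrt\lambda)$ is within $K/(r\sqrt k)$ of $\mu$ with probability at least $1/2+1/(2K)$.

Apply the majority rule to $k$ independent repetitions, and replace the output by $0$ if its norm exceeds 2. As $\|\mu\|\le1$, the replacement does not increase the error, which is now at most 3. Average over the auxiliary randomness. By the inequalities of Hoeffding and Jensen, we obtain an estimator $\phi_L$, based on $2k^2$ observations, with expected error at most
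\[
\epsilon_k=\frac{3K}{r\sqrt k}+3\exp\Big(-\frac{k}{2K^2}\Big).
\]
Neither this bound nor the sample size depends on $L$.

Now assume only $W(X)\le1$. Let $L$ be the least positive integer that bounds the norms of $k$ additional observations, and apply $\phi_L$ to the vectors $X_i\ind\{\|X_i\|\le L\}$. Given $L$, this truncation does not increase $W$, and it moves the mean by at most $\Prob(\|X\|>L\mid L)^{1/2}$. By exchangeability, $\Prob(\|X\|>L)\le1/(k+1)$. Thus $R_{2k^2+k}\le\epsilon_k+k^{-1/2}\to0$. Since $R_n$ is non-increasing, (ii) follows.

\medskip\noindent\emph{(ii) implies (iii).}
Let $\eta=10^{-5}$. Choose $k$ and an estimator $\phi$ on $B^k$ such that $\Prob(\|\phi-\mu\|>\eta)\le1/20$ whenever $W(X)\le1$. The difficulty is that this failure probability need not decrease with $W(X)$. We obtain such a decrease by superposing independent problems.

Take a finite mixture, and let $w=\E W_\theta$. Draw $\theta'$ from the posterior given $X_1,\ldots,X_k$, conditionally independently of $\theta$. The vector $\Delta=\mu_\theta-\mu_{\theta'}$ is symmetric. We claim that
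\begin{equation}\label{weak}
\Prob(\|\Delta\|>s)\le\epsilon w/s\quad\text{for all } s>0,\qquad\text{where }\epsilon=80\eta.
\end{equation}
By rescaling the laws, it suffices to prove $\rho:=\Prob(\|\Delta\|>2\eta)\le40w$. We may assume $0<w\le1/20$.

Take $N=\lfloor1/(20w)\rfloor$ independent copies of the whole experiment, indexed by $t$, and apply $\phi$ to the sums $\sum_tX_i^{(t)}$, $i\le k$. Given $(\theta_t)$, these sums are i.i.d.\ with mean $\sum_t\mu_{\theta_t}$, and their value of $W$ is at most $\sum_tW_{\theta_t}$. The last sum exceeds 1 with probability at most $1/20$. Hence
\[
\Prob\Big(\Big\|\phi-\sum_t\mu_{\theta_t}\Big\|>\eta\Big)\le1/10.
\]
The same holds for $(\theta'_t)$, which has the same joint law with the data. The $\Delta_t$ are independent and symmetric, so L\'evy's inequality gives
\[
1-(1-\rho)^N=\Prob\big(\max_t\|\Delta_t\|>2\eta\big)\le2\,\Prob\Big(\Big\|\sum_t\Delta_t\Big\|>2\eta\Big)\le2/5.
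\]
Therefore $\rho\le1/N\le40w$, which proves (\ref{weak}).

Fix the family $(P_\theta)$ and $s>0$. Consider the finite game in which one player chooses $\theta$, the other chooses a map $\psi$ from the possible samples of size $k$ into the set of means, and the loss is
\[
\Prob_\theta(\|\psi-\mu_\theta\|>s)-\epsilon W_\theta/s.
\]
By (\ref{weak}), against any prior the randomized rule $\mu_{\theta'}$ has nonpositive expected loss. The minimax theorem yields a randomized rule whose error exceeds $s$ with probability at most $\epsilon W_\theta/s$, for \emph{every} $\theta$. Applying the majority rule to three repetitions gives a rule $\psi_s$, based on $k_0=3k$ observations, with
\[
\Prob_\theta(\|\psi_s-\mu_\theta\|>3s)\le\min\{1,3(\epsilon W_\theta/s)^2\}.
\]
Take any prior, and let $\theta''$ be a posterior draw given $k_0$ observations. Comparing both $\mu_\theta$ and $\mu_{\theta''}$ with $\psi_s$, we get
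\[
\Prob(\|\mu_\theta-\mu_{\theta''}\|>6s)\le2\,\E\min\{1,3(\epsilon W_\theta/s)^2\}\quad\text{for all } s>0.
\]
Integration in $s$ and Jensen's inequality show that every finite mixture satisfies
\begin{equation}\label{onestep}
D_{k_0}\le\E\|\mu_\theta-\mu_{\theta''}\|\le24\sqrt3\,\epsilon\,\E W_\theta\le\tfrac14\E W_\theta.
\end{equation}

It remains to iterate. For any function $\psi$ of $X_1,\ldots,X_n$, the conditional Jensen inequality gives
\begin{equation}\label{two}
D_n\le2\,\E\|\mu_\theta-\psi\|.
\end{equation}
Let $n=k_0b$, condition on $X_1,\ldots,X_n$, and let $\nu$ be the posterior mean. Split the next $n$ observations into $k_0$ blocks of size $b$, and subtract $\nu$ from each block average. The resulting vectors come from a finite mixture with means $\mu_\theta-\nu$ and with $W$ at most $\|\mu_\theta-\nu\|+W_\theta/\sqrt b$. By (\ref{onestep}) and (\ref{two}),
\[
D_{2n}\le\tfrac12\big(D_n+w\sqrt{k_0/n}\big).
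\]
Induction gives $D_n\le3w\sqrt{k_0/n}$ for $n=2^jk_0$, $j\ge0$. The other values of $n$ follow from (\ref{two}), with $\psi=0$ when $n<k_0$.

\medskip\noindent\emph{(iii) implies (iv).}
Let $S\subset B$ be finite. The maps $\psi:S^n\to\mathrm{conv}(S)$ form a compact convex set. For each law on $S$, the quantity $\E\|\psi-\mu\|-Cn^{-1/2}W(X)$ is continuous and convex in $\psi$. By (iii) and the minimax theorem, one $\psi$ makes it nonpositive for any given finite set of laws. By compactness, one map $\psi_{n,S}$ does so for all laws on $S$.

Choose a basis of unit vectors in the range of $\Pi_p$, whose dimension we call $d_p$. Let $Q_p(x)$ be $\Pi_px$ with its coordinates rounded down to multiples of $1/(pd_p)$. Then $Q_p(x)\to x$, the map $Q_p$ takes finitely many values on bounded sets, and
\[
W(Q_p(X))\le\Lambda W(X)+1/p.
\]
Let $\tau(x)$ be the least integer $p\ge\max(n,\|x\|)$ such that $\|Q_{p'}(x)-x\|\le1/n$ for all $p'\ge p$.

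Given $2n$ observations, let $p$ be the largest value of $\tau$ among the last $n$. Given $p$, the vector $V=Q_p(X)\ind\{\tau(X)\le p\}$ lies in a known finite set $S$. It satisfies $W(V)\le\Lambda W(X)+1/n$ and
\[
\|\E(V\mid p)-\mu\|\le n^{-1}+W(X)\,\Prob(\tau(X)>p\mid p)^{1/2}.
\]
Exchangeability gives $\Prob(\tau(X)>p)\le1/(n+1)$. Applying $\psi_{n,S}$ to $V_1,\ldots,V_n$ proves (iv) for sample sizes $2n$ and $2n+1$. For one observation take $\Psi_1=0$.

\medskip\noindent\emph{(iv) implies (v).}
Fix nested Borel partitions $\mathcal A_m$ of $B$, with at most $m$ cells, that together generate the Borel $\sigma$-field. For $n\ge4$, let $m=\lfloor n^{1/24}\rfloor$. Choose $N\in\{m^{12},m^{12}+1\}$ so that $n'=n-N$ is even, and note that $n'/n\to1$. The last $N$ observations form a pilot sample.

For $A\in\mathcal A_m$, let $p_A=\Prob(X\in A)$ and $v_A=\E(X\ind\{X\in A\})$. Let $\hat p_A$ be the pilot frequency of $A$, and let $\hat v_A$ be $\Psi_N$ applied to the pilot vectors $X_i\ind\{X_i\in A\}$. Define two maps from $B$ to $B$ by their values on the cells,
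\[
t_A=\frac{v_A}{p_A+m^{-2}},\qquad\hat t_A=\frac{\hat v_A}{\hat p_A+m^{-2}}.
\]
The bounded map $\hat t$ plays the part of the truncation function. Our estimator is
\begin{equation}\label{est}
\hat\mu_n=\frac1{n'}\sum_{i=1}^{n'}\hat t(X_i)+\Psi_{n'}\big(X_1-\hat t(X_1),\ldots,X_{n'}-\hat t(X_{n'})\big).
\end{equation}
For the rest of the proof, $X$ is independent of the data, and the law of $\hat t(X)$ is taken given the pilot sample. We first show that
\begin{equation}\label{pilot}
W(X-\hat t(X))=o_\Prob(1),\qquad\sum_A\|\hat t_A\|=O_\Prob(m^2).
\end{equation}
Let $P$ be the law of $X$, and let $b_m$ equal $p_A/(p_A+m^{-2})$ on $A$. Then $0\le b_m\le1$ and $\int(1-b_m)\,dP\le1/m$. The operators $T_mh=b_m\E(h\mid\mathcal A_m)$ are self-adjoint contractions of $L^2(P)$. They converge strongly to the identity by martingale convergence. In the notation of Lemma \ref{gamma}, $u_{t(X)}=u_XT_m$, so $W(X-t(X))\to0$.

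Next, $\|v_A\|\le\sqrt{p_A}\,W(X)$ gives $\|t_A\|\le mW(X)$. Moreover,
\[
\|\hat t_A-t_A\|\le m^2\|\hat v_A-v_A\|+m^4W(X)|\hat p_A-p_A|.
\]
By (iv), the right side has expectation $O(m^4N^{-1/2})=O(m^{-2})$, uniformly in $A$. Hence
\[
W(\hat t(X)-t(X))\le\sum_A\|\hat t_A-t_A\|=O_\Prob(1/m),
\]
and (\ref{pilot}) follows.

Apply (iv), given the pilot sample, to the second term of (\ref{est}). By (\ref{pilot}), that term equals $\mu-\sum_Ap_A\hat t_A+o_\Prob(n^{-1/2})$. Therefore
\[
\sqrt{n'}(\hat\mu_n-\mu)=\sum_A\zeta_A\hat t_A+o_\Prob(1),\qquad
\zeta_A=\frac1{\sqrt{n'}}\sum_{i=1}^{n'}(\ind\{X_i\in A\}-p_A).
\]
Let $\zeta^G$ be a centered Gaussian vector with the covariance of $\zeta$, independent of the data, and let $d_W$ denote the Wasserstein distance of order one. The map $\zeta\mapsto\sum_A\zeta_A\hat t_A$ has Lipschitz constant $O_\Prob(m^2)$. By Lemma \ref{lind}, given the pilot sample,
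\[
d_W\Big(\sum_A\zeta_A\hat t_A,\ \sum_A\zeta_A^G\hat t_A\Big)=O_\Prob(m^{5/2}n^{-1/6})=o_\Prob(1).
\]
The second vector is centered Gaussian with the covariance of $\hat t(X)$. By Lemma \ref{gamma}(e),
\begin{equation}\label{gauss}
d_W\Big(\sum_A\zeta^G_A\hat t_A,\ Y\Big)\le W(X-\hat t(X))=o_\Prob(1).
\end{equation}
This proves (\ref{clt}).
\end{proof}

\begin{rmk}
Improving a preliminary estimator with the help of a pilot sample is a familiar device in semiparametric theory; see \cite{Kl}. Here $W(X-\hat t(X))$ tends to zero at an unknown speed, so the correction in (\ref{est}) must adapt to an unknown scale. The superposition argument behind (\ref{weak}) makes this possible. The approximation property is used only to pass from (iii) to (iv).
\end{rmk}

Condition (iii) depends only on the finite dimensional subspaces of $B$. It holds in Hilbert space, by (\ref{two}) applied to the sample mean. The next theorem shows that it can fail very close to Hilbert space.

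\begin{thm}\label{counter}
Let $1<a_1\le a_2\le\cdots$ tend to infinity. There is a separable uniformly convex Banach space $B$ with the bounded approximation property such that every $m$-dimensional subspace is within Banach--Mazur distance $a_m$ of Euclidean space, and
\[
R_n\ge1/8\quad\text{for all } n.
\]
Consequently, for every sequence of estimators there is a pregaussian law on $B$ with $\E\|X\|<\infty$ under which $\limsup_n\Prob(\sqrt n\|\hat\mu_n-\mu\|>K)\ge1/2$ for all $K$.
\end{thm}

\begin{proof}
For each sample size $k$ we construct a finite dimensional space $E_k$. Choose a prime $q\ge2k$. Let $\beta\in(0,1/2]$ be a parameter to be fixed later, and define $\delta\in(0,1)$ by $\delta^\beta=q^{-1/2}$.

Let $H$ be the space of complex functions on $\mathbb F_q^d$, with inner product $\langle v,v'\rangle=q^{-d}\sum_xv(x)\overline{v'(x)}$ and norm $|\cdot|$. Let $\mathcal S$ be the additive group of polynomials of degree at most $k$ in $d$ variables over $\mathbb F_q$. For $S\in\mathcal S$, put $\chi_S(x)=\exp(2\pi\mathrm iS(x)/q)$, a unit vector in $H$. Define
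\[
\|v\|_{(1)}=\max\Big\{\delta|v|,\ \max_{S\in\mathcal S}|\langle v,\chi_S\rangle|\Big\}.
\]
Let $E_k$ be the complex interpolation space $[(H,|\cdot|),(H,\|\cdot\|_{(1)})]_\beta$, regarded as a real space. By Lemma \ref{interp}, its norm satisfies
\begin{equation}\label{norms}
\max\Big\{q^{-1/2}|v|,\ \max_S|\langle v,\chi_S\rangle|\Big\}\le\|v\|\le|v|^{1-\beta}\|v\|_{(1)}^\beta\le|v|.
\end{equation}

Let $\ell$ be a uniformly random affine function from $\mathbb F_q^d$ to $\mathbb F_q$. Its values are uniform and pairwise independent. Let $P_S$ be the law of the random function
\[
X(x)=q\,\chi_S(x)\ind\{\ell(x)=0\}.
\]
Its mean is $\chi_S$. By pairwise independence, its Gaussian counterpart is $Y(x)=\sqrt{q-1}\,\chi_S(x)z_x$, with independent standard normal $z_x$. Thus $\E|Y|^2=q-1$. The real and imaginary parts of each $\langle Y,\chi_{S'}\rangle$ have variance at most $q^{1-d}$, and $\log|\mathcal S|\le(d+1)^k\log q$. Hence
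\[
\E\max_{S'}|\langle Y,\chi_{S'}\rangle|^2\le Cq^{1-d}(d+1)^k\log q.
\]
Given $\beta$, take $d$ so large that the right side is at most $\delta^2$. Then $\E\|Y\|_{(1)}^2\le q\delta^2$. H\"older's inequality and (\ref{norms}) give $\E\|Y\|^2\le q\delta^{2\beta}=1$. As $\|\chi_S\|=1$, we have $W(X)\le2$ under every $P_S$.

Now let $S$ be uniform on $\mathcal S$, and generate $k$ observations from independent affine functions $\ell_1,\ldots,\ell_k$. With $U$ independent and uniform on $\mathbb F_q$, set
\[
S'=S+U\ell_1\ell_2\cdots\ell_k\in\mathcal S.
\]
Like $S$, the polynomial $S'$ is uniform and independent of $(\ell_i)$. It produces exactly the same observations, because $S'=S$ wherever some $\ell_i$ vanishes. Averaging over $U$ shows that $\E\langle\chi_{S'},\chi_S\rangle$ is the expected fraction of points where $\ell_1\cdots\ell_k$ vanishes. This is at most $k/q\le1/2$. By (\ref{norms}),
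\[
\E\|\chi_S-\chi_{S'}\|\ge|\E\langle\chi_S-\chi_{S'},\chi_S\rangle|\ge1/2.
\]
Any estimator $\phi$ therefore has
\[
2\,\E\|\phi-\chi_S\|=\E\|\phi-\chi_S\|+\E\|\phi-\chi_{S'}\|\ge1/2.
\]
Dividing the observations by 2, we conclude that $R_k\ge1/8$ in every Banach space that contains $E_k$ isometrically.

We turn to the geometry of $E_k$. The map $(x,y)\mapsto(x+y,x-y)$ has norm $\sqrt2$ on the $\ell_2$-sum of two copies of $H$. It has norm at most 2 on the $\ell_\infty$-sum of two copies of any normed space. With $s=2/(1-\beta)\le4$, Lemma \ref{interp} gives
\begin{equation}\label{clark}
\|x+y\|^s+\|x-y\|^s\le2^{s-1}(\|x\|^s+\|y\|^s).
\end{equation}
Comparison of the $\ell_s$ and $\ell_2$ norms on $\R^2$ then yields
\begin{equation}\label{par}
\|x+y\|^2+\|x-y\|^2\le2^{1+2\beta}(\|x\|^2+\|y\|^2).
\end{equation}
A norm satisfying (\ref{par}) with $\beta=0$ obeys the parallelogram law, as one sees by substituting $x+y$ and $x-y$. It is therefore Euclidean. Choose $m_k$ with $a_{m_k}\ge\sqrt q$. By compactness of the Banach--Mazur compacta, we can fix $\beta$ so small that every space of dimension at most $m_k$ satisfying (\ref{par}) is within distance $a_1$ of Euclidean space. By (\ref{norms}), all subspaces of $E_k$ are within distance $\sqrt q$. So, for every $m$, each subspace of $E_k$ of dimension at most $m$ is within distance $a_m$.

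Let $B$ be the $\ell_2$-sum of the $E_k$. The partial sum projections give the bounded approximation property. An $m$-dimensional subspace of $B$ lies in the $\ell_2$-sum of its projections onto the $E_k$, so it is within distance $a_m$ of Euclidean space. By (\ref{clark}), the $E_k$ have a common modulus of convexity, and an $\ell_2$-sum of such spaces is uniformly convex \citep{Day}. Finally, $R_k\ge1/8$ for every $k$, so condition (i) of Theorem \ref{main} fails. That is the last assertion.
\end{proof}

\begin{rmk}
A space without finite cotype contains a 2-isomorphic copy of every finite dimensional normed space \citep{MP}, and in particular of each $E_k$. It therefore has $R_n\ge1/16$ for all $n$, and (\ref{clt}) fails. This covers the maximum norm, on $c_0$ or on $C[0,1]$. Uniformly convex spaces have finite cotype. Thus finite cotype is necessary for (\ref{clt}) but not sufficient. Interpolation with a Hilbert space is a standard way to improve a norm \citep{Pi}. The use of polynomial codes was suggested by the short code of \cite{Ba}.
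\end{rmk}

In $\ell_r$ the correction in (\ref{est}) is not needed. For $k\ge0$ and $n\ge2k+1$, truncate the values $X_{1j},\ldots,X_{nj}$ of each coordinate at their $(k+1)$-th smallest and $(k+1)$-th largest members. Let $\hat\mu_{n,k}$ be the average of the truncated vectors. This is the estimator of \cite{LW} with order statistics as truncation levels. The case $k=0$ is the sample mean.

\begin{prop}\label{lr}
Let $B=\ell_r$, $1\le r<\infty$, and fix $k\ge0$. The estimators $\hat\mu_{n,k}$ satisfy (\ref{clt}) if and only if $r\le2k+2$.
\end{prop}

\begin{proof}
Put $s=2k+2$. Let $x_1,\ldots,x_n$ be i.i.d.\ real variables with mean 0 and variance 1, and let $\tilde x_i$ be their truncated values. Let $y_i=(x_i\wedge\sqrt n)\vee(-\sqrt n)$. Let $\kappa$ be the $(k+1)$-th largest of the $|x_i|$, and let $\nu$ be the number of $i$ with $|x_i|>\sqrt n$. Then $|\tilde x_i|\le\kappa$, and $\tilde x_i\ne y_i$ for at most $2k+\nu$ indices. So
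\[
\Big|\sum_i\tilde x_i\Big|\le\Big|\sum_iy_i\Big|+(2k+\nu)(\kappa+\sqrt n).
\]
Since $|\E y_i|\le n^{-1/2}$, Rosenthal's inequality gives $\E|\sum_iy_i|^s\le C_kn^{s/2}$. The variable $\nu$ is binomial with mean at most 1, so its moments are bounded uniformly in $n$. Also $\kappa^s\le\sum_{|I|=k+1}\prod_{i\in I}x_i^2$. The indices in $I$ contribute at most $k+1$ to $\nu$, and independence gives
\[
\E\{(2k+\nu)^s\kappa^s\}\le n^{k+1}\,\E(3k+1+\nu)^s\le C_kn^{s/2}.
\]
Hence $\E|n^{-1/2}\sum_i\tilde x_i|^s\le C_k$.

Suppose $r\le s$, and let $\sigma_j^2=\Var(X_{1j})$. Since $\E\|Y\|^r<\infty$, we have $\sum_j\sigma_j^r<\infty$. By the preceding bound,
\[
\sup_n\E\sum_{j>p}|\sqrt n(\hat\mu_{n,k}-\mu)_j|^r\le C\sum_{j>p}\sigma_j^r\to0\quad\text{as } p\to\infty.
\]
For a single coordinate, $|\sum_i(\tilde x_i-x_i)|\le4k\max_i|x_i|=o_\Prob(\sqrt n)$. So the first $p$ coordinates have the same limit as for the sample mean, and (\ref{clt}) follows.

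Suppose $r>s$. Choose $\lambda_l\in(0,1/2]$ such that $p_l=\lambda_l^{-k-1}$ is an integer, and put $b_l=(2^{-l}/p_l)^{1/r}$. Since $(k+1)/r<1/2$, we can arrange that $b_l/\sqrt{\lambda_l}\to\infty$. Choose increasing $n_l\ge2k+2$ with $p_lb_l\sqrt{\lambda_l/n_l}\le2^{-l}$.

Let $X$ have independent coordinates, in blocks of sizes $p_l$. In block $l$, each coordinate takes the values $\pm b_l\sqrt{n_l/\lambda_l}$ with probability $\lambda_l/(2n_l)$ each, and is zero otherwise. Then $\E\sum_j|X_{1j}|\le1$ and $\sum_j\sigma_j^r=1$, so $X$ is pregaussian in $\ell_r$ with mean zero. At sample size $n_l$, a given coordinate of block $l$ shows exactly $k+1$ positive values and no negative one with probability at least $c_k/p_l$, where $c_k>0$. With probability at least $1-e^{-c_k}$ some coordinate does so, and then $\sqrt{n_l}\|\hat\mu_{n_l,k}\|\ge b_l/\sqrt{\lambda_l}\to\infty$. Thus (\ref{clt}) fails.
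\end{proof}

\section{Simultaneous Confidence Intervals by Half Sampling}\label{secSCI}
Suppose that the conditions of Theorem \ref{main} hold, and let $\hat\mu_n$ be the estimator (\ref{est}). We calibrate it by the half sampling scheme of \cite{LW}, applied to the vectors $\hat t(X_i)$. Write $n'=2M$. For a permutation $\pi$ of $\{1,\ldots,n'\}$, let
\[
Z_\pi=\frac1{\sqrt{n'}}\sum_{i=1}^M\big\{\hat t(X_{\pi(i)})-\hat t(X_{\pi(M+i)})\big\}.
\]
Draw $J=J_n\to\infty$ independent uniform permutations, independently of the data. Let $\hat c_{1-\alpha}$ be the empirical $(1-\alpha)$-quantile of the resulting values of $\|Z_\pi\|$. The intervals are
\[
I_f=\big[f(\hat\mu_n)-n^{-1/2}\hat c_{1-\alpha}\|f\|,\ f(\hat\mu_n)+n^{-1/2}\hat c_{1-\alpha}\|f\|\big],\qquad f\in B^*.
\]
They all cover exactly when $\mu$ lies in the ball with center $\hat\mu_n$ and radius $n^{-1/2}\hat c_{1-\alpha}$. Call a law nondegenerate if it is not a point mass.

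\begin{thm}\label{sci}
Let $B$ be a separable Banach space with the bounded approximation property.
\begin{enumerate}
\item[(a)] Suppose the conditions of Theorem \ref{main} hold, and let $0<\alpha<1$. Under every nondegenerate pregaussian law, $\hat c_{1-\alpha}=O_\Prob(1)$ and
\[
\Prob\big(f(\mu)\in I_f\text{ for all } f\in B^*\big)\to1-\alpha.
\]
\item[(b)] Suppose they fail, and let $0<\alpha<1/2$. No sequence of confidence balls has radius $O_\Prob(n^{-1/2})$ and asymptotic coverage at least $1-\alpha$ under every nondegenerate pregaussian law with $\E\|X\|<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), condition on the data. Let $e_i=(\ind\{X_i\in A\})_{A\in\mathcal A_m}$, let $\bar e$ be the average of $e_1,\ldots,e_{n'}$, and put $y_i=e_i-\bar e$. Then
\[
Z_\pi=\sum_A\zeta_A^*\hat t_A,\qquad\zeta^*=\frac1{\sqrt{n'}}\sum_i\varepsilon_i'y_i,
\]
where $\varepsilon'$ is a uniform sign vector with sum zero. We can generate $\varepsilon'$ from independent signs $\varepsilon_i$, with sum $D$, by reversing $|D|/2$ randomly chosen signs of the majority. Given $D$, the set $I$ of reversed indices is uniform among sets of that size. Since $\sum_iy_i=0$ and the average of $|y_i|_2^2$ is at most 1,
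\[
\E\Big|\sum_{i\in I}y_i\Big|_2^2\le\E|I|\le\sqrt{n'}/2.
\]
Replacing $\varepsilon'$ by $\varepsilon$ thus moves $\zeta^*$ by $O(n^{-1/4})$ in $d_W$.

For a probability vector $v=(v_A)$ and independent standard normal $z_A$, define
\[
G(v)_A=\sqrt{v_A}\,z_A-v_A\sum_{A'}\sqrt{v_{A'}}\,z_{A'}.
\]
This vector has covariance $\mathrm{diag}(v)-vv^\top$, and $\E|G(v)-G(v')|_2\le4|v-v'|_1^{1/2}$. Lemma \ref{lind} gives $d_W(\zeta^*,G(\bar e))=O(m^{1/2}n^{-1/6})$. With $\mathbf p=(p_A)$, the vector $G(\mathbf p)$ has the law of $\zeta^G$, and $|\bar e-\mathbf p|_1=O_\Prob(\sqrt{m/n})$. By (\ref{pilot}) and (\ref{gauss}), the conditional law of $Z_\pi$ satisfies
\[
d_W(Z_\pi,Y)=O_\Prob\big(m^{5/2}n^{-1/6}+m^{9/4}n^{-1/4}\big)+o_\Prob(1)=o_\Prob(1).
\]

The norm of a nonzero centered Gaussian vector in a separable Banach space has a continuous distribution function \citep{Ts}. Let $F$ be that of $\|Y\|$. As $J\to\infty$, the empirical distribution function of the resampled norms converges to $F$ uniformly, in probability. For small $\epsilon>0$, choose $c_\pm$ with $F(c_\pm)=1-\alpha\pm\epsilon$. Then $c_-\le\hat c_{1-\alpha}\le c_+$ with probability tending to one. By (\ref{clt}), $\Prob(\sqrt n\|\hat\mu_n-\mu\|\le c_\pm)\to1-\alpha\pm\epsilon$. This proves (a).

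For (b), suppose such balls exist. Estimate $\mu$ by $X_1$ if all observations coincide, and by the center of the ball otherwise. The first event has vanishing probability under a nondegenerate law. Since $1-\alpha>1/2$, this estimator satisfies condition (i) of Theorem \ref{main}, a contradiction.
\end{proof}

\section{Appendix}
Lemma \ref{gamma} collects standard facts on $\gamma$-radonifying operators; see \cite{vN}. Such operators from a Hilbert space to $B$ form a Banach space under the norm $\|u\|_\gamma=(\E\|\sum_jz_juh_j\|^2)^{1/2}$. Here $(h_j)$ is an orthonormal basis of $(\ker u)^\perp$, and the $z_j$ are independent standard normal.

\begin{lem}\label{gamma}
A random vector $X$ on $\Omega$ is pregaussian if and only if the weak integral $u_Xh=\E(hX)$ defines a $\gamma$-radonifying operator from $L^2(\Omega)$ to $B$. In that case $W(X)=\|u_X\|_\gamma$, so $W$ is a norm on the pregaussian vectors on $\Omega$. Moreover:
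\begin{enumerate}
\item[(a)] $\|\E(hX)\|\le\|h\|_2W(X)$.
\item[(b)] $W(hSX)\le\|h\|_\infty\|S\|W(X)$ for bounded operators $S$ on $B$, and $W(hX)=\|h\|_2W(X)$ if $h$ is independent of $X$.
\item[(c)] The average $\bar X_b$ of $b$ independent copies has $W(\bar X_b-\mu)\le W(X)/\sqrt b$.
\item[(d)] If self-adjoint contractions $T_m$ converge strongly to the identity, then $\|u_X-u_XT_m\|_\gamma\to0$.
\item[(e)] The centered Gaussian counterparts of pregaussian $X$ and $X'$ can be coupled so that $\E\|Y-Y'\|\le W(X-X')$.
\end{enumerate}
\end{lem}

Lemma \ref{interp} is the finite dimensional case of results in Chapters 4 and 5 of \cite{BL}.

\begin{lem}\label{interp}
Let $E_0,E_1$ be one finite dimensional complex vector space with two norms, and let $E_\beta=[E_0,E_1]_\beta$, $0<\beta<1$. Then $\|v\|_{E_\beta}\le\|v\|_{E_0}^{1-\beta}\|v\|_{E_1}^\beta$. For another such pair $F_0,F_1$, a linear map of norm at most $M_j$ from $E_j$ to $F_j$, $j=0,1$, has norm at most $M_0^{1-\beta}M_1^\beta$ from $E_\beta$ to $F_\beta$. Finally,
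\[
[E_0\oplus_2E_0,\ E_1\oplus_\infty E_1]_\beta=E_\beta\oplus_sE_\beta
\]
isometrically, where $s=2/(1-\beta)$.
\end{lem}

The last lemma is a simple form of Lindeberg's bound.

\begin{lem}\label{lind}
Let $\xi_1,\ldots,\xi_n$ be independent centered vectors in $\R^m$ with $|\xi_i|_2\le2$. Let $G$ be centered Gaussian with the covariance of $\zeta=n^{-1/2}\sum_i\xi_i$. Then $d_W(\zeta,G)\le C\sqrt m\,n^{-1/6}$ for the Euclidean norm, with an absolute constant $C$.
\end{lem}

\begin{proof}
For a 1-Lipschitz function $F$, let $F_t(x)=\E F(x+tZ)$, with $Z$ standard normal in $\R^m$. Then $|F_t-F|\le t\sqrt m$. By Gaussian integration by parts, the third derivative of $F_t$ in direction $v$ is at most $2|v|_2^3/t^2$ in absolute value. Replace the $\xi_i$ one at a time by centered Gaussian vectors with the same covariances. Their norms have bounded third moments, so Taylor's formula gives $|\E F_t(\zeta)-\E F_t(G)|\le Ct^{-2}n^{-1/2}$. Take $t=n^{-1/6}$.
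\end{proof}

\begin{thebibliography}{99}
\bibitem[Aden-Ali et al.(2026)]{AA} Aden-Ali, I., Cherapanamjeri, Y., H{\o}gsgaard, M.~M., Larsen, K.~G. and Zhivotovskiy, N. (2026). Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. arXiv:2611.20176.

\bibitem[Barak et al.(2015)]{Ba} Barak, B., Gopalan, P., H{\aa}stad, J., Meka, R., Raghavendra, P. and Steurer, D. (2015). Making the long code shorter. \emph{SIAM J. Comput.} 44, 1287--1324.

\bibitem[Bartl and Mendelson(2025)]{BM} Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. arXiv:2502.15116.

\bibitem[Bergh and L\"ofstr\"om(1976)]{BL} Bergh, J. and L\"ofstr\"om, J. (1976). \emph{Interpolation Spaces: An Introduction}. Springer.

\bibitem[Day(1941)]{Day} Day, M.~M. (1941). Some more uniformly convex spaces. \emph{Bull. Amer. Math. Soc.} 47, 504--507.

\bibitem[Gin\'e and Nickl(2008)]{GN} Gin\'e, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. \emph{Probab. Theory Related Fields} 141, 333--387.

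\bibitem[Klaassen(1987)]{Kl} Klaassen, C.~A.~J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.

\bibitem[Kock and Preinerstorfer(2025)]{KP} Kock, A.~B. and Preinerstorfer, D. (2025). High-dimensional Gaussian and bootstrap approximations for robust means. Preprint.

\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Lou and Wu(2017)]{LW} Lou, Z. and Wu, W.~B. (2017). Simultaneous inference for high dimensional mean vectors. arXiv:1704.04806.

\bibitem[Lugosi and Mendelson(2019)]{LM} Lugosi, G. and Mendelson, S. (2019). Near-optimal mean estimators with respect to general norms. \emph{Probab. Theory Related Fields} 175, 957--973.

\bibitem[Maurey and Pisier(1976)]{MP} Maurey, B. and Pisier, G. (1976). S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.} 58, 45--90.

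\bibitem[Mendelson and Zinn(2006)]{MZ} Mendelson, S. and Zinn, J. (2006). Modified empirical CLT's under only pre-Gaussian conditions. arXiv:math/0612703.

\bibitem[Nemirovsky and Yudin(1983)]{NY} Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Pisier(1979)]{Pi} Pisier, G. (1979). Some applications of the complex interpolation method to Banach lattices. \emph{J. Analyse Math.} 35, 264--281.

\bibitem[Resende(2024)]{Res} Resende, L. (2024). Robust high-dimensional Gaussian and bootstrap approximations for trimmed sample means. arXiv:2410.22085.

\bibitem[Su(2027)]{Su} Su, Z.-Y. (2027). Optimal widths of simultaneous confidence intervals for high-dimensional means. arXiv:2612.47154.

\bibitem[Tsirelson(1975)]{Ts} Tsirelson, B.~S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

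\bibitem[van Neerven(2010)]{vN} van Neerven, J. (2010). $\gamma$-radonifying operators: a survey. \emph{Proc. Centre Math. Appl. Austral. Nat. Univ.} 44, 1--61.
\end{thebibliography}
\end{document}
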